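# Tight Horizon and Suboptimality Bounds for Partially Observable Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bellman residual bounds the suboptimality of a solution to a stochastic shortest path problem once it is multiplied by the expected number of stages until termination. We ask how large this multiplier can be when the state is partially observable and costs have both signs. We show that the answer is a tower of exponentials, with exactly one exponential for each set of two or more states that an observation can leave undistinguished. For $n$ states there can be $2^n-n-1$ such sets. The tower is unavoidable even if every controller that never terminates pays an average cost of one per stage. With four states, fair coins and costs $\pm1$, the expected duration of an optimal policy can exceed $2^{2^{2^{65536}}}$. When there are no observations at all, the worst-case height is only linear in $n$.

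## 1 Introduction

In a stochastic shortest path problem, a controller must reach a terminal state at minimum expected total cost [2, 12]. There is no discount factor. Its role in error analysis is played by the expected number of stages an optimal policy takes to terminate, which we call the *horizon*.

Hansen [7] showed that the horizon is easy to bound when costs are positive: a cheap policy cannot run for long. For general costs, he argued that the dynamic programming operator still behaves like an $m$-stage contraction on uniformly improvable value functions, and he extended this conclusion to partially observable problems. His $m$ is the output of a search, with no estimate of its size.

The natural substitute for the minimum transition cost is the minimum *average* cost of never terminating. We call it the *margin*, and the standard assumptions say precisely that it is positive. If running forever costs at least $\gamma$ per stage, for how long can running be profitable?

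In this paper, we answer this question. Let $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. Consider problems with $n$ states, costs in $[-1,1]$, nonzero probabilities at least $p$, margin at least $\gamma$, and $s$ *ambiguous sets* (Definition 2). For $n\ge4$, $p\le1/n$, $0<\gamma\le1$ and every $s$ from $1$ to its maximum $2^n-n-1$, we prove

$$\exp_s\!\big(p^{2-n}/\gamma\big)\ \le\ \text{worst-case horizon}\ \le\ \exp_s\!\big(p^{-2n-8}/\gamma\big).\tag{1}$$

The two sides differ only in the power of $p$ at the top of the tower. The same bounds hold for the worst-case ratio of suboptimality to Bellman residual.

## 2 Background

We first fix the model and its parameters, and then review what is known about the horizon.

### 2.1 Partially observable stochastic shortest path problem

There are a set $S$ of $n$ nonterminal states, a terminal state $t$, and finite sets of actions and observations. Action $u$ in state $i$ has expected cost $g(i,u)$, scaled to lie in $[-1,1]$. It produces state $j$ and observation $z$ with probability $q(j,z\mid i,u)$. We let $p\le1/2$ be a positive lower bound on the nonzero values of $q$. In [7], the observation depends only on $j$ and $u$. We call this special case the *arrival model*.

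A *policy* maps finite observation sequences to actions. (Randomized policies are mixtures of these and need no separate treatment.) A *finite-state controller* is a policy computed by a finite automaton that reads the observations. A *belief* is a distribution on $S$, and its *support* is the set of states of positive probability. We identify a state with the belief concentrated on it.

Let $\tau$ be the number of stages until termination. For an initial belief $b$ and a policy $\pi$, let $C_k(b,\pi)$ be the expected cost of the first $k$ stages, and let $N_k(b,\pi)=E[\min(k,\tau)]$. We use the assumptions of [7], stated for history-dependent policies.

**Assumption 1.** *State $t$ is absorbing and cost-free, and arrival at $t$ is observed.*

**Assumption 2.** *Some policy terminates with probability 1 from every state.*

**Assumption 3.** *If $\pi$ fails to terminate from state $i$ with positive probability, then $C_k(i,\pi)\to\infty$.*

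Our bounds involve two further parameters.

**Definition 1.** *A problem has* margin at least $\gamma$*, where $0<\gamma\le1$, if $\lim_k C_k(i,\pi)/k\ge\gamma$ whenever $\pi$ is a finite-state controller whose probability of terminating from $i$ is zero.*

**Definition 2.** *A set $A\subseteq S$ with $|A|\ge2$ is* ambiguous *if there is an action–observation pair $(u,z)$ such that each $j\in A$ has $q(j,z\mid i,u)>0$ for some $i$. The number of ambiguous sets is denoted $s$.*

After any action and observation, the support is a singleton or an ambiguous set. A completely observable problem has $s=0$.

### 2.2 Dynamic programming and suboptimality bounds

For a bounded function $J$ on beliefs, the dynamic programming operator is

$$TJ(b)=\min_u\Big[\sum_i b(i)g(i,u)+\sum_z P(z\mid b,u)\,J(b_{u,z})\Big],$$

where $z$ ranges over nonterminal observations and $b_{u,z}$ is the posterior belief. We use the supremum norm. The *Bellman residual* is $\|TJ-J\|$, and $J$ is *uniformly improvable* if $TJ\le J$. For such $J$, the distance to the optimal value function $J^*$ is at most the residual times the horizon [1, 7].

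In the completely observable case, an optimal stationary policy has horizon at most $np^{-n}$, and practical bounds for general costs are available [8, 9]. Under partial observability, the quantitative results we know of assume positive costs [3, 7, 10]. Chatterjee, Chmelík, Gupta and Kanodia [3] prove a tight doubly exponential bound on the optimal cost in that case, requiring termination only from the initial state. They also show that approximation is undecidable for costs of both signs, in a model without Assumption 3.

The margin is a long-run average. From a fixed initial belief, optimal long-run averages cannot be approximated by any algorithm [11], although finite-state controllers are nearly optimal [4]. These results give no rate of convergence from which a horizon bound could be read off.

We borrow several devices. Cost vectors of finite plans are due to Smallwood and Sondik [13]. Controllers that restart a plan according to the current support, and tuples of disjoint supports, appear in [4]. Waiting in order to make a risk small is a familiar device for probabilistic automata [5].

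## 3 Margin and the horizon

We begin by noting that Definition 1 adds no assumption.

**Theorem 1.** *Under Assumption 3, the problem has margin at least $\gamma$ for some $\gamma>0$.*

*Proof.* For nonempty $A\subseteq S$, let $\Pi_A$ be the set of policies that have zero probability of terminating from each state of $A$. It is compact in the product topology. Each $\pi\in\Pi_A$ has a $k$ with $C_k(i,\pi)\ge1$ for all $i\in A$. This condition depends on only the first $k$ stages of $\pi$, so by compactness $k$ can be bounded by a constant $K$, uniformly in $A$ and $\pi$.

After these $k$ stages, the continuation of $\pi$ lies in $\Pi_{A'}$, where $A'$ is the new support. Thus the process splits into blocks of at most $K$ stages, each with conditional expected cost at least 1. Take $\gamma=1/K$. $\square$

From now on we assume margin at least $\gamma$, and we write

$$H=\exp_s\!\big(p^{-2n-8}/\gamma\big),\qquad B=\gamma H/26.$$

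Our main upper bound says that every policy pays $\gamma/2$ per stage, up to a fixed allowance. It also gives the converse of Theorem 1.

The idea of the proof is to grade each possible support by how close a single plan can come, from all of its states, to the greatest gain available anywhere. If the grades have a wide gap, the supports below the gap form a closed system. A controller can then stay in that system forever at an average cost below the margin.

**Theorem 2.** *For every belief $b$, policy $\pi$ and integer $k\ge0$,*

$$C_k(b,\pi)\ \ge\ \tfrac{\gamma}{2}\,N_k(b,\pi)-B.\tag{2}$$

*Proof.* Fix $k$, and call $g(i,u)-\gamma/2$ the *shifted cost* in a nonterminal state $i$. Its absolute value is at most 2. A *plan* is a decision tree of depth at most $k$ that takes actions, branches on observations, and stops at its leaves. There are finitely many plans.

Let $\alpha_\sigma(i)$ be the expected shifted cost of plan $\sigma$ from state $i$, until the plan stops or the process terminates. Let $W=-\min_{\sigma,i}\alpha_\sigma(i)\ge0$. It suffices to prove $W\le B$.

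Define the *excess* $e_\sigma(i)=\alpha_\sigma(i)+W\ge0$, and the *grade* of a nonempty set $A\subseteq S$,

$$\lambda(A)=\min_\sigma\max_{i\in A}e_\sigma(i).$$

Let $\sigma_A$ attain this minimum. At least one singleton has grade 0.

*Step 1: running a plan.* Run $\sigma_A$ for $D\ge1$ stages from $i\in A$. Let $X$ be the excess of the remaining plan at the state reached, with $X=W$ if the plan has stopped or the process has terminated. Then

$$e_{\sigma_A}(i)=E[\text{shifted cost paid}]+E[X].\tag{3}$$

Hence $E[X]\le\lambda(A)+2D$. Since $X\ge0$ and every possible trajectory has probability at least $p^D$, every possible trajectory satisfies

$$X\le(\lambda(A)+2D)\,p^{-D}.\tag{4}$$

Suppose the right side of (4) is less than $W$. Then the plan neither stops nor terminates during these stages. For any possible observation sequence, let $A'$ be the set of states reachable from $A$ with that sequence. The remaining plan depends only on the observations, so $\lambda(A')$ is at most the right side of (4).

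*Step 2: there is no wide gap.* For $R\ge0$, put

$$D=\lfloor 4R/\gamma\rfloor+1,\qquad \varphi(R)=p^{-3D-2n}>R.$$

We claim that if $W>\varphi(R)$, then some ambiguous set has its grade in $(R,\varphi(R)]$.

Suppose not. At most $n-1$ singletons have positive grade. So there is a number $\rho=p^{-3D-2l}$, with $0\le l<n$, such that no singleton has its grade in $(\rho,\rho p^{-2}]$. Note that $\rho p^{-2}\le\varphi(R)<W$.

Let $\mathcal F$ consist of the singletons of grade at most $\rho$ and the ambiguous sets of grade at most $R$. Then $\mathcal F$ contains every singleton or ambiguous set of grade at most $\rho p^{-2}$.

A *block* from $A\in\mathcal F$ runs $\sigma_A$ for $D$ stages if $A$ is ambiguous, and for one stage if $A$ is a singleton. In these two cases the bound (4) is at most, respectively,

$$(R+2D)p^{-D}\le3Dp^{-D}\le p^{-3D}\le\rho\qquad\text{and}\qquad(\rho+2)p^{-1}\le\rho p^{-2}.$$

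By Step 1, a block never terminates, and it ends with a set $A'\in\mathcal F$ determined by its observations. Start from a singleton of grade 0, and follow each block by the block from $A'$. This defines a finite-state controller that never terminates.

We now bound its average cost. Let $\Phi_j$ be the excess of the plan of block $j$ at the true state in which that block starts. Let $X_j$ be the value of $X$ at its end, and let $\ell_j$ be its length. If block $j+1$ starts from a singleton, its plan is optimal for the true state, so $\Phi_{j+1}\le X_j$. Otherwise, $\Phi_{j+1}\le R\le\gamma D/4$. In both cases,

$$\Phi_{j+1}\le X_j+\gamma\ell_{j+1}/4.$$

By (3), the conditional expected shifted cost of block $j$ is at most the conditional expectation of $\Phi_j-\Phi_{j+1}+\gamma\ell_{j+1}/4$. Sum over the blocks begun before a given stage. The terms $\Phi_j$ telescope, and both $\Phi_j$ and $\ell_j$ are bounded. So the long-run average shifted cost is at most $\gamma/4$. The average true cost is then at most $3\gamma/4$, which contradicts the margin.

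*Step 3: counting.* Let $R_0=0$ and $R_{j+1}=\varphi(R_j)$. If $W>R_{s+1}$, Step 2 produces $s+1$ distinct ambiguous sets. Hence $W\le R_{s+1}$.

We have $R_1=p^{-2n-3}$. For $R\ge R_1$ we have $3D+2n\le13R/\gamma$, and so $\varphi(R)\le2^{aR/\gamma}$ with $a=13\log_2(1/p)\ge13$. Put $x_j=2aR_j/\gamma$. Then $x_1\le p^{-2n-8}/\gamma$, and for $j\ge1$,

$$x_{j+1}\le(2a/\gamma)\,2^{x_j/2}\le x_j2^{x_j/2}\le2^{x_j}.$$

Therefore $x_{s+1}\le H$ and $W\le\gamma H/(2a)\le B$. $\square$

By (2), the total cost $J_\pi(b)=\lim_kC_k(b,\pi)$ always exists. It is finite if $E[\tau]<\infty$ and equals $+\infty$ otherwise. Let $J^*=\inf_\pi J_\pi$. We can now give explicit general-cost versions of Theorems 5 and 6 of [7].

**Theorem 3.** *An optimal policy exists, and every optimal policy has $E[\tau]\le H$. If $J$ and $J'$ are bounded and uniformly improvable, then:*

*(a) Any policy with $J_\pi(b)\le J(b)$ has $E[\tau]\le2(J(b)+B)/\gamma$ from $b$. A greedy policy $\mu$ for $J$ is such a policy.*

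*(b) $J^*\le J_\mu\le J\le J^*+H\,\|TJ-J\|$.*

*(c) If $J,J'\le M$, where $M\ge0$, and $m\ge H+4M/\gamma$, then $\|T^mJ-T^mJ'\|\le\frac12\|J-J'\|$.*

*Proof.* The inequality in (a) is the limit of (2). Let $b_k$ be the belief at stage $k$. For a greedy policy, $TJ\le J$ gives

$$C_k(b,\mu)+E[J(b_k);\tau>k]\le J(b).$$

So $C_k(b,\mu)$ is bounded above, $E[\tau]<\infty$ by (2), and letting $k\to\infty$ gives $J_\mu\le J$.

By Assumption 2, each state has an action sequence of length at most $n$ that terminates with probability at least $p^n$. Repeatedly playing the sequence of a currently most probable state gives $E[\tau]\le n^2p^{-n}\le B$. Together with (2), this shows $|J^*|\le B$. Conditioning on the first action and observation gives $TJ^*=J^*$. Applying (a) to $J^*$ shows that an optimal policy exists, and that every optimal policy has $E[\tau]\le4B/\gamma\le H$.

For (b), let $\epsilon=\|TJ-J\|$ and iterate $J\le TJ+\epsilon$ along an optimal policy $\pi$. This gives

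$$J(b)\le C_k(b,\pi)+E[J(b_k);\tau>k]+\epsilon N_k(b,\pi).$$

Now let $k\to\infty$.

For (c), let $\pi$ attain $T^mJ(b)=C_m(b,\pi)+E[J(b_m);\tau>m]$. Since $T^mJ\le M$ and $J\ge J^*\ge-B$, we have $C_m(b,\pi)\le M+B$. By (2),

$$P(\tau>m)\le \frac{N_m(b,\pi)}{m}\le\frac{2(M+2B)}{\gamma m}\le\frac12.$$

Using the same $\pi$ for $J'$ gives $T^mJ'(b)-T^mJ(b)\le\frac12\|J-J'\|$. The other direction is symmetric. $\square$

## 4 A matching lower bound

Theorem 2 spends one exponential on each ambiguous set. We next show that each of them is needed.

We arrange the ambiguous sets as the levels of a ladder. The controller earns only when it knows the state. From any level, it can try to learn the state, at the risk of being pushed up one level. Waiting first makes this risk exponentially small. By spending nearly all the earnings of the lower levels on waiting, the controller gets to repeat those levels exponentially many times.

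**Theorem 4.** *Let $n\ge4$, $p\le1/n$, $0<\gamma\le1$ and $1\le s\le2^n-n-1$. There is a problem with these parameters, with two nonterminal observations and $n+2s+1$ actions, in which every state $i$ has*

$$J^*(i)\le-\exp_s\!\big(p^{2-n}/\gamma\big).$$

*Unless $s=2^n-n-1$, the problem belongs to the arrival model.*

Since no stage costs less than $-1$, this gives the lower bound in (1).

*Proof.* Let $S=\{1,\dots,n\}$. List the subsets with at least two elements in order of nondecreasing size, and let $A_1=\{2,3\},A_2,\dots,A_s$ be the first $s$. Begin each new size below $n$ with a set that does not contain its predecessor. Choose $y_j\in A_j$, with $y_j\notin A_{j+1}$ whenever $j<s$ and $A_{j+1}\ne S$.

The observations are *advance* and *blank*. A nonterminal transition emits *blank* unless stated otherwise. Each action terminates from every state for which no rule is given.

- $\mathit{earn}_x$, for $x\in S$, costs $-1$ and applies to state $x$. If $x<n$, it moves to $x+1$ with probability $p$. If $x=n$, it moves to each of the two states of $A_1$ with probability $p$. These moves emit *advance*. With the remaining probability it moves to state 1.
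- $\mathit{wait}_j$, for $1\le j\le s$, costs $\gamma$. A state of $A_j$ moves to $y_j$ with probability $3/4$ and otherwise stays.
- $\mathit{test}_j$, for $1\le j\le s$, costs $\gamma$. State $y_j$ stays. Every other state of $A_j$ moves to a uniformly random state of $A_{j+1}$ and emits *advance*, or terminates if $j=s$.
- $\mathit{quit}$ costs 0 and always terminates.

All nonzero probabilities are at least $p$, and the ambiguous sets are exactly $A_1,\dots,A_s$. If $A_s\neq S$, the choice of $y_j$ makes the observation a function of the action and the new state.

*The margin is $\gamma$.* A finite-state controller that never terminates induces a finite Markov chain on pairs of state and memory. Start it at any reachable pair, regarding the state as known. Follow the observation sequence that takes *advance* whenever it is possible, and track the support in the list

$$\{1\},\dots,\{n\},A_1,\dots,A_s.$$

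Because termination is impossible, $\mathit{earn}_x$ is used only at support $\{x\}$, and $\mathit{wait}_j$ and $\mathit{test}_j$ only at subsets of $A_j$. Waiting adds $y_j$ to the support, so it never moves the support back in the list. Each *earn* moves it strictly forward. So does each $\mathit{test}_j$, unless the support is $\{y_j\}$, in which case it is unchanged.

After finitely many stages, therefore, the controller uses only *wait* actions and tests of this last kind. Each has just one possible observation. Hence, with positive probability, the controller never earns again. It follows that no recurrent class of the chain uses an *earn* action, so the average cost is $\gamma$.

*A profitable policy.* When the state is known to be $x$, play $\mathit{earn}_x$. Say that the process *enters level $j$* when an *advance* takes it to the uniform distribution on $A_j$, and regard termination as level $s+1$. On entering level $j$, play $\mathit{wait}_j$ exactly $L_j$ times and then $\mathit{test}_j$. This attempt enters level $j+1$ with a fixed probability in $(0,4^{-L_j}]$. Otherwise the state becomes known.

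Let $G_j$ be the minimum, over known starting states, of the expected gain (the negative of cost) until level $j$ is first entered. It depends only on $L_1,\dots,L_{j-1}$.

Each excursion from state 1 enters level 1 with probability $2p^n$. From any other state, the next state is 1 with probability at least $1/2$. Thus

$$G_1\ge p^{-n}/4\ge p^{1-n}\ge64.$$

The time until level $j+1$ is entered splits into rounds. Each round is a passage from a known state to level $j$, followed by one attempt. The number of rounds is geometric with finite mean at least $4^{L_j}$, and by induction the rounds have bounded expected duration. Conditional on being started, a round has expected gain at least $G_j-\gamma(L_j+1)$. Choose $L_j=\lfloor G_j/\gamma\rfloor-2$, which makes this at least $\gamma$. Then

$$G_{j+1}/\gamma\ \ge\ 4^{G_j/\gamma-3}\ \ge\ 2^{G_j/\gamma}.$$

Put $x=p^{2-n}/\gamma$, so that $G_1/\gamma\ge2x$. The total expected gain is at least

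$$G_{s+1}\ge\gamma\exp_s(2x)\ge\gamma\exp_s(x)^2\ge\exp_s(x).\qquad\square$$

**Example.** A tower of exponential height does not require many actions or small probabilities. Take states $0,1,\dots,h$. Every action costs $+1$ in state 0 and $-1$ in the other states. There are $h+2$ actions.

- *wait* sends a nonzero state to 0 with probability $1/2$, and otherwise changes nothing.
- $\mathit{test}_k$, for $1\le k\le h$, fixes state 0 and terminates from $k$. It sends each $l$ with $0<l<k$ to $k$, and each $l>k$ to $l$ or $k$ with probability $1/2$ each.
- *restart* sends 0 to 1 and terminates from every other state.

A test reveals whether the new state is 0. Nothing else is observed except termination, so this is an arrival model. Playing *restart* twice always terminates.

Read the set $A$ of nonzero states in the support as the binary counter $v=\sum_{l\in A}2^{l-1}$. Waiting preserves $v$. If $k\notin A$ and $\mathit{test}_k$ does not reveal state 0, then $A$ becomes $\{k\}\cup\{l\in A:l>k\}$. This increases $v$, and by exactly one if $k$ is the lowest missing bit.

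The margin is 1. To see this, run a controller that never terminates from a nonzero state, along a trajectory that avoids 0. It cannot restart, and it can test only finitely often. So with positive probability it eventually waits forever, and is absorbed in state 0. Thus only state 0 is recurrent.

Now consider the following policy from state 1. At count $v<2^h-1$, wait $L_v$ times, test the lowest missing bit, and restart if state 0 is revealed. With $L=L_v$, this attempt increases the count with probability $2^{-L}$, and its expected cost is

$$\sum_{r=0}^{L}(1-2^{1-r})+(1-2^{-L})=L-2+2^{-L}.$$

The expected gain $G_v$ until count $v$ is reached therefore satisfies $G_1=0$ and $G_{v+1}=2^{L}(G_v-L+2)-1$. Choosing $L_v=G_v+1$ gives $G_v+1=\exp_{v-1}(1)$.

At the final count $v=2^h-1$, wait $L=G_v+1$ times and restart. This terminates with probability $2^{-L}$, at expected cost $L-3+2^{1-L}$. The total expected gain is $2^{L+1}-2$, so

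$$J^*(1)\le2-2\exp_{2^h-1}(1).$$

For $h=3$ there are four states and five actions, and the horizon exceeds $\exp_7(1)=2^{2^{2^{65536}}}$.

## 5 Unobservable case

A problem is *unobservable* if it has only one nonterminal observation. Every set of two or more states may then be ambiguous, so one might expect this to be the worst case. In fact the tower is exponentially shorter. The ladder of Section 4 relied on the controller knowing its level.

The proof below replaces the count of supports by the number of groups of states that an action sequence keeps apart. This number is at most $n+1$.

**Theorem 5.** *For an unobservable problem, inequality (2) holds with $B$ replaced by*

$$\exp_{n+1}\!\Big(O\big(n\log(n+1)+\log\tfrac1{p\gamma}\big)\Big).$$

*Proof.* Treat $t$ as an ordinary state, so that there are $d=n+1$ states. A finite action sequence, or *word*, $w$ has a stochastic transition matrix $P_w$. Subtract $\gamma$ from all costs in nonterminal states, and let $c(\nu,w)$ be the resulting expected cost of $w$ from a distribution $\nu$. Stage costs lie in $[-2,2]$.

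If $\nu P_w=\nu$, no nonterminal state in the support of $\nu$ can terminate when $w$ is repeated. The margin therefore gives

$$\nu P_w=\nu\quad\Longrightarrow\quad c(\nu,w)\ge0.\tag{5}$$

The *width* of $w$ is the largest number of rows of $P_w$ with pairwise disjoint supports. Let $Q=\lceil28d/\gamma\rceil$ and $\theta_r=14(d+1-r)/Q$. By downward induction on $r$, we find lengths $L_r$ such that every word $w$ of length $L_r$ and width at least $r$ has $c(i,w)\ge-\theta_rL_r$ for all $i$. For $r=d+1$ this is vacuous, and we take $L_{d+1}=1$.

Given $L=L_{r+1}$, put

$$K=\lceil Qp^{-L}\rceil,\qquad D=2KQL,\qquad L_r=Q(d+1)^dD.$$

Let $w$ have length $L_r$ and width at least $r$. Choose $r$ states whose rows in $P_w$ have disjoint supports, and let $A_1,\dots,A_r$ denote the sets reachable from them as $w$ is read. These sets are pairwise disjoint at every time.

Divide $w$ into *windows* of length $D$, and divide these into *blocks* of length $L$. Every block has width at least $r$, as one sees by choosing a representative of each $A_l$ at its start. Call a block *tight* if its width is exactly $r$. Call a window *mixing* if it has at least $2K$ tight blocks. By induction, a window that is not mixing costs at least $-(\theta_{r+1}+2/Q)D$ from every state.

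A tight block has two properties, since a failure of either would give $r+1$ disjoint rows.

- Every row meets the row of some representative. So every state enters $\bigcup_lA_l$ with probability at least $p^L$.
- Any two rows from the same $A_l$ meet. So the block contracts total variation distance between distributions on $A_l$ by the factor $1-p^L$ (the standard scrambling estimate [6]).

Suppose a factor $v$ of $w$ begins with a mixing window and returns the tuple $(A_1,\dots,A_r)$ to its starting value. Then $P_v$ has a stationary distribution $\nu_l$ supported in each $A_l$. Start $v$ from any state $i$, and note that $(1-p^L)^K\le1/Q$. The first $K$ tight blocks bring all but $1/Q$ of the mass into $\bigcup_lA_l$. The next $K$ bring the conditional distribution on each $A_l$ within $1/Q$ of the image of $\nu_l$.

At the end of the window, the distribution is thus within total variation distance $2/Q$ of the image of a mixture $\nu$ of the $\nu_l$. Comparing costs from $i$ and from $\nu$, and using (5), gives

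$$c(i,v)\ge-4D-8|v|/Q.\tag{6}$$

Now read $w$ from left to right. If the next window is not mixing, use the bound for such windows. If it is mixing, move to the last window boundary at which the tuple has its current value, and apply (6) to the factor passed over, if it is nonempty. Then pass over one more window, if there is one, at cost at least $-2D$. That tuple never occurs at a later boundary, so this case arises at most $(d+1)^d$ times. Altogether,

$$c(i,w)\ge-(\theta_{r+1}+8/Q)L_r-6D(d+1)^d=-\theta_rL_r.$$

Every word has width at least 1, and $\theta_1\le\gamma/2$. Cut an arbitrary word of length $k$ into pieces of length $L_1$ and a shorter remainder. A full piece costs at least $-\gamma L_1/2$, and costs zero from $t$. The expected number of pieces begun before termination is at most $N_k/L_1+1$. Hence $C_k-\gamma N_k\ge-\gamma N_k/2-3L_1$.

Finally, $L_r\le2^{aL_{r+1}}$ with $a=\log_2(8Q^3(d+1)^d/p)$. So $2aL_r\le2^{2aL_{r+1}}$, and $3L_1\le\exp_d(2a)$. $\square$

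Linear height is necessary.

**Theorem 6.** *For each $h\ge1$ there is an unobservable problem with $2h+1$ states, $p=2^{-16}$ and margin 1, in which some state has optimal cost at most $-\exp_h(64)$.*

*Proof.* The states are $0$, and $j$ and $j'$ for $1\le j\le h$. Write $h+1$ for $t$. States not mentioned in a rule stay fixed.

- Action $a_j$ sends each of $j$ and $j'$ to $0$ or $j'$, with probability $1/2$ each.
- Action $f$ sends every $j'$ to $j+1$.
- Action $e$ acts like $f$, and also sends 0 to 1 with probability $2^{-16}$.

Action $e$ costs $-1$ in state 0, and all other costs of these actions are 1. There is also a free *quit* action.

A finite-state controller eventually repeats some word $v$. Suppose it never terminates. If $v$ omits $e$, the average cost is 1. Otherwise, let $j\le h+1$ be least such that $a_j$ does not occur in $v$. State $j$ is absorbing, and it is reachable from 0, at every phase of $v$, along $0,1,1',2,\dots,j$. So state 0 is transient, and the average cost is again 1.

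Let $x_j=\exp_j(64)$. Define $w_0=e^{4096}$ and, with $x=x_{j-1}$,

$$z_j=a_1f\,a_2f\cdots a_{j-1}f\,a_j^{3x}f,\qquad w_j=(w_{j-1}z_j)^{x_j^2}.$$

Then $|w_j|\ge x_j^2$ and $|z_j|\le4x$. The word $z_j$ takes each of $0,\dots,j$ to 0, except that with probability at most $2^{-3x}$ it leads to $j+1$. No letter of $w_j$ moves state $j+1$. By induction, $w_j$ takes 0 into $\{0,\dots,j+1\}$, and each of its $x_j^2=2^{2x}$ repetitions starts at 0 with probability at least $1-2^{-x}$.

Let $\delta_j$ be the expected fraction of stages of $w_j$, started at 0, that do not cost $-1$. Then $\delta_0\le1/16$ and

$$\delta_j\le\delta_{j-1}+4/x+2^{-x}\le\delta_{j-1}+5/x_{j-1}.$$

So $\delta_h<1/4$. Playing $w_h$ and then quitting costs at most $-|w_h|/2\le-x_h$. $\square$

## 6 Implications

Theorem 4 limits every suboptimality bound that multiplies the residual by a constant, however that constant is derived. In the problem constructed there, let $V=-\min_iJ^*(i)\ge\exp_s(p^{2-n}/\gamma)$. The function $J=0$ is the value of quitting, so it is uniformly improvable. Its Bellman residual is 1 and its distance from $J^*$ is $V$. Thus the multiplier in Theorem 3(b) is tight in the sense of (1).

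Moreover, $T^kJ\ge-k$. Value iteration from $J$ therefore needs at least $V/2$ iterations to halve its error, so Theorem 3(c) is tight in the same sense.

Settling for any contraction rate below 1 removes at most one exponential. Compare the uniformly improvable functions $J^*$ and $J^*+1$ at a state $i$ with $J^*(i)=-V$. Since $J^*$ is concave, $J^*\ge-V$ on all beliefs. Give an $m$-stage policy the final cost $J^*+1$.

- If it cannot terminate within $m$ stages, its cost is at least $J^*(i)+1=1-V$.
- If it can, it does so with probability at least $p^m$. Its cost is then at least $-m+(1-p^m)(1-V)$, which is at least $1-V$ whenever $mp^{-m}\le V-1$.

For all such $m$, the operator $T^m$ leaves these two functions at distance 1.

There is also a simple condition under which the tower disappears. If a problem keeps margin $\gamma$ when the state is revealed, then Theorem 2 applies to the revealed problem with $s=0$. Every policy of the original problem is a policy of the revealed one, so Theorem 3 holds with $H=p^{-2n-8}/\gamma$. Towers arise only when lack of information is what prevents the controller from running forever at an average cost below $\gamma$.

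## 7 Conclusion

For partially observable stochastic shortest path problems with general costs, we have given explicit horizon, suboptimality and contraction bounds in terms of the margin. In the worst case they contain exactly one exponential for each ambiguous set. In the arrival model, the same holds except possibly for the last of the $2^n-n-1$ sets. Without observations, the worst-case height lies between about $n/2$ and $n$, and we have not determined the constant. Practical bounds for general costs will have to use more about a problem than its size, its probabilities and its margin.

## References

[1] D. P. Bertsekas. *Dynamic Programming and Optimal Control*, 3rd edition. Athena Scientific, 2005.

[2] D. P. Bertsekas and J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16(3), 1991.

[3] K. Chatterjee, M. Chmelík, R. Gupta and A. Kanodia. Optimal cost almost-sure reachability in POMDPs. *Artificial Intelligence*, 234, 2016. arXiv:1411.3880.

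[4] K. Chatterjee, R. Saona and B. Ziliotto. Finite-memory strategies in POMDPs with long-run average objectives. *Mathematics of Operations Research*, 47(1), 2022. arXiv:1904.13360.

[5] H. Gimbert and Y. Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. In *Proc. ICALP*, 2010.

[6] J. Hajnal. Weak ergodicity in non-homogeneous Markov chains. *Proc. Cambridge Philosophical Society*, 54, 1958.

[7] E. A. Hansen. Suboptimality bounds for stochastic shortest path problems. In *Proc. UAI*, 2011. arXiv:1202.3729.

[8] E. A. Hansen. Error bounds for stochastic shortest path problems. *Mathematical Methods of Operations Research*, 86, 2017.

[9] E. A. Hansen and I. Abdoulahi. General error bounds in heuristic search algorithms for stochastic shortest path problems. In *Proc. AAAI*, 2016.

[10] K. Horák, B. Bošanský and K. Chatterjee. Goal-HSVI: heuristic search value iteration for Goal-POMDPs. In *Proc. IJCAI*, 2018.

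[11] O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

[12] S. D. Patek. On partially observed stochastic shortest path problems. In *Proc. IEEE Conference on Decision and Control*, 2001.

[13] R. D. Smallwood and E. J. Sondik. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, 21(5), 1973.
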